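\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{observation}{Observation}
\newcommand{\To}{\Rightarrow}
\newcommand{\OBL}{\mathsf{O}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dog}{\mathit{dog}}
\newcommand{\sign}{\mathit{sign}}

\title{Counting Derivations:\break Degrees of Non-determinism in a Defeasible Deontic Logic for Pragmatic Oddity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Derivations}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper measures the non-determinism of the top-down proof theory with which Defeasible Deontic Logic avoids the Pragmatic Oddity. We apply a fixed finite theory to $m$ independent addressees, and we ask how many derivations are needed to prove all the instances of a fixed derivable conjunctive obligation. This number is always bounded, or $\Theta(\log\log m)$, or between $\Omega(\sqrt{\log m})$ and $O(\log m)$, and a finite test decides which. The last range is densely populated: for every rational $\rho\in[1/2,1]$, some theory and conjunction need $\Theta((\log m)^\rho)$ derivations. For $\rho<1$, our theories use conjunctive obligations as premises.
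\end{abstract}

\section{Introduction}

A derivation in a logic of norms shows that an obligation is in force, and it also serves as the justification given to those who bear the obligation. In ordinary Defeasible Deontic Logic \cite{permission} derivations can be merged, so one justification covers all the conclusions of a finite theory. This property is lost when the logic is extended to handle the Pragmatic Oddity of Prakken and Sergot \cite{PS}.

\begin{example}\label{ex:dog}
Dogs are forbidden in a cottage, a cottage with a dog must display a sign, and the cottage has a dog:
\[
\To_\OBL\neg\dog\qquad\qquad \dog\To_\OBL\sign\qquad\qquad \dog.
\]
\end{example}

Both obligations are in force, but $\OBL(\neg\dog\wedge\sign)$ should not follow. Parent and van der Torre \cite{PvdT} address the problem by restricting aggregation. Governatori and Rotolo \cite{GR} implement such a restriction through the order of the lines of a proof: obligations may be conjoined when none of them is preceded by the violation of another. Governatori, Colombo Tosatto and Rotolo \cite{GCR} observe that this makes the proof theory non-deterministic, and they exhibit two derivable conjunctions that need different derivations. Their response is a bottom-up construction, which tests whether each conjunct remains obligatory once the violations of the others are deleted.

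We ask \emph{how much} non-determinism there is. Suppose that Example~\ref{ex:dog} describes each of $m$ cottages. The obligation that there be no dog in one cottage and a sign at another is not odd, and it is derivable. Two derivations prove all the obligations of this form. With one prohibition and two signs, in three different cottages, $\Theta(\log\log m)$ derivations are needed. With two of each, the number is $\Theta(\log m)$. Which rates are possible for arbitrary norms?

The three rates above are classical results on families of linear orders in a new guise \cite{Spencer,separation}. F\"uredi \cite{Furedi} asked whether a broad class of covering problems for linear orders has only these rates. Johnson and Wickes \cite{JW} studied the question for partial shattering, and Gir\~ao, Michel and Tamitegama \cite{GMT} found a fourth rate, $\Theta(\sqrt{\log m})$. Their paper is the closest to ours in method. These results do not settle our question, because a derivation interleaves whole sequences of lines, and different addressees may follow different sequences. To our knowledge, the number of derivations has not been studied before.

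We fix a finite theory and a derivable conjunction concerning a fixed number of distinct addressees, each subject to a separate copy of the theory. Our contributions are as follows.
\begin{itemize}
\item We prove two gaps. The number of derivations needed for all instances is $O(1)$, or $\Theta(\log\log m)$, or between $\Omega(\sqrt{\log m})$ and $O(\log m)$. Two decidable conditions determine the case (Theorem~\ref{thm:gaps}).
\item We show that $\Theta((\log m)^\rho)$ occurs for every rational $\rho\in[1/2,1]$, when conjunctive obligations are allowed as premises, as they are in \cite{GCR} (Theorem~\ref{thm:rational}). By the first result, no other positive rational exponent occurs.
\end{itemize}

Section~\ref{sec:logic} recalls the proof theory, and Section~\ref{sec:degree} defines the degree of non-determinism. Section~\ref{sec:examples} works out the cottage scenarios. Sections~\ref{sec:gaps} and~\ref{sec:rational} prove the two theorems. We close with some open questions.

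\section{An Overview of the Proof Theory}\label{sec:logic}

We use the top-down logic of \cite[Section~3]{GCR}. We write $\non q$ for the complement of a literal $q$, and $[n]$ for $\{1,\dots,n\}$.

A \emph{theory} $D=(F,R,>)$ has a finite set $F$ of literals (the facts), a finite set $R$ of rules, and a superiority relation $>$ on $R$. A rule is constitutive or prescriptive, and it is either defeasible (written $\To$ and $\To_\OBL$, respectively) or a defeater. Its premises have the forms $l$, $\OBL l$, $\neg\OBL l$ and $\OBL(\bigwedge C)$, where $l$ is a literal and $C$ is a set of literals. Its head is a literal or, for a defeasible prescriptive rule, a chain $c_1\otimes\dots\otimes c_n$.

A \emph{derivation} is a sequence of lines, each licensed by the earlier ones. The four kinds of premise are established by the lines $+\partial l$, $+\partial_\OBL l$, $-\partial_\OBL l$ and $+\partial_\OBL\bigwedge C$, and refuted by the lines of opposite sign. A rule is \emph{applicable} when all its premises are established, and \emph{discarded} when one is refuted. When a chain is used for $c_j$, both $\OBL c_i$ and $\non c_i$ count as premises for every $i<j$.

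The line $+\partial_\OBL q$ is licensed when a defeasible prescriptive rule for $q$ is applicable, and each prescriptive rule for $\non q$ is discarded or weaker than an applicable prescriptive rule for $q$. The line $+\partial q$ is licensed when $q\in F$, or when $\non q\notin F$ and the same condition holds for constitutive rules. The negative lines are licensed by the strong negations of these conditions, which exchange ``and'' with ``or'', ``some'' with ``all'', and ``applicable'' with ``discarded'', and negate the tests on $F$ and $>$.

\begin{definition}
Given a derivation $P$, let $o_P(c)$ be the position of $+\partial_\OBL c$ in $P$, and let $v_P(c)$ be the position of $+\partial\non c$. An absent line has position $\infty$. We say that $P$ \emph{accepts} a set $C$ of literals if $o_P(c)<\infty$ for all $c\in C$, and
\[
o_P(c)<v_P(c')\qquad\text{for all distinct }c,c'\in C.
\]
\end{definition}

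The line $+\partial_\OBL\bigwedge C$ is licensed after $P$ exactly when $P$ accepts $C$. The line $-\partial_\OBL\bigwedge C$ is licensed when $P$ contains $-\partial_\OBL c$ for some $c\in C$, or when $v_P(c')<o_P(c)<\infty$ for some distinct $c,c'\in C$.\footnote{The last clause is worded as a conditional in \cite{GCR}. We read it as the strong negation of the positive clause, which is how that paper introduces it.} All the conjunctions accepted by $P$ can be appended to $P$ together, so we may count acceptance in place of proof.

Throughout, derivations use only the atoms of the theory and do not repeat lines. Thus the set $\Sigma$ of derivations of $D$ is finite. We write $\ell$ for their maximum length.

\section{The Degree of Non-determinism}\label{sec:degree}

Let $D^m$ be the disjoint union of $m$ copies of $D$, one for each \emph{addressee} $x\in[m]$. The copy of a literal $c$ for $x$ is $c^x$. No rule has a premise that mentions two addressees. Lines that mention several addressees can therefore be deleted from a derivation without changing what it accepts, and we omit them from now on. The condition for any other line refers only to earlier lines of the same addressee and to their relative order. This gives the following.

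\begin{observation}\label{obs:shuffle}
The derivations of $D^m$ are exactly the interleavings of $m$ derivations of $D$, one for each addressee.
\end{observation}

\begin{definition}
A \emph{schema} with $s\ge2$ \emph{roles} is a set $C$ of literals of $D^s$ that mentions all $s$ copies and is accepted by some derivation. A \emph{placement} is a tuple $\bx=(x_1,\dots,x_s)$ of distinct addressees. The \emph{instance} $C(\bx)$ results from replacing each superscript $i$ in $C$ by $x_i$. For $m\ge s$, the \emph{degree of non-determinism} $\deg_C(m)$ is the least number of derivations of $D^m$ that together accept all the instances of $C$.
\end{definition}

Let $P|\bx$ be the derivation of $D^s$ obtained by keeping the lines of $x_1,\dots,x_s$ and renaming $x_i$ to $i$. Then $P$ accepts $C(\bx)$ iff $P|\bx$ accepts $C$. Deleting addressees also shows that $\deg_C$ is non-decreasing. Constants in asymptotic notation may depend on $D$ and $C$.

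\begin{proposition}\label{prop:log}
For every schema, $\deg_C(m)=O(\log m)$.
\end{proposition}
\begin{proof}
Let $Q$ accept $C$. Give each addressee an independent, uniformly random role. Replace each line of role $i$ in $Q$ by its copies for all the addressees with that role. By Observation~\ref{obs:shuffle} the result is a derivation. It accepts a given instance with probability at least $s^{-s}$. Hence $N$ derivations suffice when $m^s(1-s^{-s})^N<1$. \qed
\end{proof}

Acceptance compares all pairs of conjuncts, but the comparisons with a single role are enough to guarantee it.

\begin{lemma}\label{lem:pivot}
Let a derivation $Q$ of $D^s$ accept $C$. There is a role $p$, the \emph{pivot}, such that $C$ is accepted by every derivation that has the same restriction as $Q$ to each pair of roles $\{p,i\}$.
\end{lemma}
\begin{proof}
Choose $c^*\in C$ with $o_Q(c^*)$ greatest, and let $p$ be its role. Comparisons within a role, or involving $p$, are unchanged. If $c,c'\in C$ belong to other roles, then $o_Q(c)<o_Q(c^*)<v_Q(c')$, and both inequalities are preserved. \qed
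\end{proof}

\section{Examples of Scenarios with Many Addressees}\label{sec:examples}

Let $D$ be the theory of Example~\ref{ex:dog}. For disjoint non-empty sets $X$ and $Y$ of cottages, consider the conjunction of $\neg\dog^x$ for $x\in X$ and $\sign^y$ for $y\in Y$.

A derivation orders the cottages by the position of $+\partial\dog^x$, with the absent ones put last in any order. If it accepts the conjunction, then all of $Y$ precedes all of $X$. Conversely, given a linear order, we can first prove all the prohibitions, and then prove $\dog^x$ and $\OBL\sign^x$ for each cottage in turn. This derivation accepts the conjunction whenever $Y$ precedes $X$. In this theory, then, counting derivations amounts to counting orders.

\paragraph{One Dog, One Sign}
Every pair of cottages must appear in both orders. An order and its reverse achieve this, and the degree is $2$.

\paragraph{One Dog, Two Signs}
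Every member of every triple must come last in that triple in some order. By a theorem of Hajnal and Spencer \cite{Spencer}, the least number of orders of $[m]$ with this property is $\Theta(\log\log m)$.

\paragraph{Two Dogs, Two Signs}
Here the degree is $\Theta(\log m)$; up to a factor of two it is the separation dimension of the complete graph \cite{separation}. For the lower bound, take $N$ orders and two disjoint sets of $2^{N+1}$ cottages. Scan the first order until half of one set has appeared. Keep that half, together with the last half of the other set, and repeat with the next order. We end with two pairs $\{x,y\}$ and $\{x',y'\}$ such that, in each order, one pair wholly precedes the other. No order puts both $y,y'$ before both $x,x'$.

\section{A Characterisation of the Low Degrees}\label{sec:gaps}

For a general theory, a derivation does not reduce to one order of the addressees. We show that the low degrees are nevertheless governed by derivations built from a bounded number of orders.

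\begin{definition}
Cut some $\sigma\in\Sigma$ into consecutive non-empty \emph{phases}, and choose a linear order of the addressees for each phase. The resulting \emph{phased derivation} goes through the phases in turn. In each phase the addressees appear in the chosen order, and each writes all its lines of that phase without interruption.
\end{definition}

A \emph{tree on $[s]$} is a rooted tree with leaf set $[s]$ in which every internal node has two children. An order of $[s]$ is \emph{compatible} with the tree if the leaves below each node are consecutive. Consider the following conditions on a schema $C$.
\begin{description}
\item[(L)] For every linear order $\prec$ of $[s]$, the schema is accepted by a phased derivation of $D^s$ each of whose orders is $\prec$ or its reverse.
\item[(T)] For every tree on $[s]$, the schema is accepted by a phased derivation of $D^s$ all of whose orders are compatible with the tree.
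\end{description}
Both can be decided by finite enumeration. Every tree has a compatible order, whose reverse is also compatible, so (L) implies (T).

\begin{theorem}\label{thm:gaps}
Let $C$ be a schema over a finite theory.
\begin{enumerate}
\item If \textup{(L)} holds, then $\deg_C(m)=O(1)$.
\item If \textup{(T)} holds and \textup{(L)} fails, then $\deg_C(m)=\Theta(\log\log m)$.
\item If \textup{(T)} fails, then $\deg_C(m)$ is $\Omega(\sqrt{\log m})$ and $O(\log m)$.
\end{enumerate}
\end{theorem}

The theorem follows from Proposition~\ref{prop:log} and the next three propositions. When several addressees follow the same $\sigma\in\Sigma$ in a derivation, we write $\tau_e(x)$ for the position of the $e$-th line of $x$. The \emph{interval of $x$ at step $e$} is $[\tau_e(x),\tau_{e+1}(x)]$. If these intervals meet pairwise, then $\tau_e(x)<\tau_{e+1}(y)$ for all the addressees $x,y$ concerned, and the step can serve as a boundary between phases.

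\begin{proposition}
If \textup{(L)} holds, then $\deg_C(m)=O(1)$. Otherwise $\deg_C(m)=\Omega(\log\log m)$.
\end{proposition}
\begin{proof}
Only a bounded number of phased derivations of $D^m$ use just the natural order of $[m]$ and its reverse. Under (L), they accept all the instances.

Now suppose that (L) fails for $\prec$, and that $N$ derivations accept all the instances. Colour each pair $x<y$ by the restrictions of the $N$ derivations to $(x,y)$. There are at most $r=\kappa^N$ colours, where $\kappa\ge2$ is the number of derivations of $D^2$. Put $h=\max(s,\ell,3)$. If $m\ge r^{rh}$, the standard bound in Ramsey's theorem gives a set $X$ of $h$ addressees whose pairs all have the same colour.

Fix one of the derivations. By homogeneity, all the members of $X$ follow the same $\sigma$. At each step, their intervals either meet pairwise, or are pairwise disjoint and appear in increasing or decreasing order of the addressees. Cut $\sigma$ at the steps of the first kind, and consider a phase with lines $e,\dots,f$.

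If $e=f$, homogeneity makes $\tau_e$ monotone on $X$. If $e<f$, all the steps of the phase have the same direction, because consecutive steps share a line. Say that it is increasing. For $x_0<\dots<x_{f-e}$ in $X$ we obtain
\[
\tau_f(x_0)<\tau_{f-1}(x_1)<\dots<\tau_e(x_{f-e}).
\]
By homogeneity, $\tau_f(x)<\tau_e(y)$ for all $x<y$ in $X$.

Thus each derivation is phased on $X$, with increasing or decreasing orders. None accepts a placement in $X$ that is arranged according to $\prec$. It follows that $m<r^{rh}$, whence $N=\Omega(\log\log m)$. \qed
\end{proof}

For distinct words $x,y$ of equal length, let $\delta(x,y)$ be the first position where they differ. A \emph{lexicographic order} chooses an order of the alphabet for each position, and compares $x$ and $y$ at $\delta(x,y)$. The next proof combines Lemma~\ref{lem:pivot} with the use of such orders by Hajnal and Spencer \cite{Spencer}.

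\begin{proposition}
If \textup{(T)} holds, then $\deg_C(m)=O(\log\log m)$.
\end{proposition}
\begin{proof}
Name the addressees by binary words of length $n=\lceil\log_2m\rceil$. A lexicographic order is then given by $n$ bits. There is a family of $O(\log n)$ binary $\ell\times n$ matrices that displays every pattern on every set of at most $\ell s$ entries. Indeed, $N$ random matrices fail with probability at most $(2\ell n)^{\ell s}(1-2^{-\ell s})^N$. For each matrix, each $\sigma\in\Sigma$ and each way of cutting $\sigma$, form the phased derivation whose $j$-th order is given by row $j$. This makes $O(\log n)$ derivations.

A placement $\bx$ determines a tree on $[s]$: split its words at the first position where they do not all agree, and continue in both parts. Let $Q$ be the derivation that (T) provides for this tree, and let $p$ be its pivot. If $\delta(x_i,x_p)=\delta(x_j,x_p)$, then $i$ and $j$ lie in a subtree that omits $p$. They are therefore on the same side of $p$ in every order of $Q$.

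Consequently, by prescribing at most $s-1$ bits for each phase, we can put every $x_i$ on the side of $x_p$ that $Q$ requires. Some matrix has these bits. The derivation formed from it, with the same $\sigma$ and cuts as $Q$, accepts $C(\bx)$ by Lemma~\ref{lem:pivot}. \qed
\end{proof}

For the second gap we first pass to addressees whose intervals share a popular point, in the manner of the sunflower lemma \cite{ER}. We then adapt the halving argument of \cite[Lemma~2.1]{GMT} to intervals.

\begin{proposition}
If \textup{(T)} fails, then $\deg_C(m)=\Omega(\sqrt{\log m})$.
\end{proposition}
\begin{proof}
Let (T) fail for the tree $T$, and let $N$ derivations accept all the instances. Put $M=N\ell$ and $\varepsilon=4^{-(M+1)s}/\ell$. We show that
\[
m<|\Sigma|^N\varepsilon^{-(M+1)}=2^{O(N^2)}.
\]
Suppose otherwise. Choose a set $X$ of at least $m/|\Sigma|^N$ addressees who, within each derivation, follow the same member of $\Sigma$. The derivations have at most $M$ steps in all. As long as some unmarked step has a point lying in the intervals of at least $\varepsilon|X|$ members of $X$, replace $X$ by those members and mark the step. When this process stops, $\varepsilon|X|\ge1$.

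Cut at the marked steps. This gives at most $M$ phases in all. In each derivation, every member of $X$ finishes a phase before any member starts the next. The \emph{span} of $x$ in a phase is the interval from its first to its last line in that phase. The steps inside a phase are unmarked, so any point lies in at most
\[
\beta=\ell\varepsilon|X|=4^{-(M+1)s}|X|
\]
spans of that phase. This includes phases of one line, since $\beta\ge1$.

We claim that every $Y\subseteq X$ with $|Y|\ge4^{M+2}\beta$ has disjoint subsets $A,B$, each of size at least $4^{-(M+1)}|Y|$, such that in every phase all the spans of one subset precede all those of the other. Start with disjoint $A,B$ of size at least $|Y|/4$, and treat the phases one by one. Let $t$ be the first position by which at least half of one set, say $A$, has finished the phase. Fewer than half of $B$ finish before $t$, and at most $\beta\le|B|/4$ of its spans contain $t$. Keep the members of $A$ that finish by $t$ and the members of $B$ that start after $t$. Each set retains at least a quarter of its members, so the sizes never fall below $4^{-(M+1)}|Y|\ge4\beta$. This proves the claim.

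Assign $X$ to the root of $T$, and use the claim to pass from the set at a node to sets at its children. This is possible because an internal node has depth at most $s-2$, so its set has size at least $4^{2(M+1)}\beta$. Choose $x_i$ from the set at leaf $i$. The restriction of each of the $N$ derivations to $\bx$ is phased, with orders compatible with $T$. None accepts $C(\bx)$, a contradiction. \qed
\end{proof}

The gaps persist when we ask for all short conjunctions at once.

\begin{corollary}\label{cor:all}
Fix a finite theory $D$ and $t\ge2$. The least number of derivations that together accept all the derivable conjunctions of $D^m$ with at most $t$ conjuncts is $O(1)$, or $\Theta(\log\log m)$, or between $\Omega(\sqrt{\log m})$ and $O(\log m)$.
\end{corollary}
\begin{proof}
The conjunctions concerning one addressee need at most $|\Sigma|$ derivations, in each of which all addressees follow the same $\sigma$. The others are the instances of finitely many schemata. The number in question is at least the maximum of their degrees, and at most $|\Sigma|$ plus their sum. \qed
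\end{proof}

\section{Rational Exponents}\label{sec:rational}

\begin{theorem}\label{thm:rational}
For every rational $\rho\in[1/2,1]$ there are a finite theory, possibly with conjunctive obligations as premises, and a schema $C$ over it such that $\deg_C(m)=\Theta((\log m)^\rho)$.
\end{theorem}

The last scenario of Section~\ref{sec:examples} gives $\rho=1$. For $\rho=a/b<1$, put $q=b-a\ge1$ and $k=2a-b\ge0$, so that
\[
\rho=\frac{q+k}{2q+k}.
\]
The idea is to name the addressees by words of length $w^q$ over $2^{w^{q+k}}$ letters. Balancing length against alphabet size in this way comes from the proof of \cite[Theorem~1.7]{GMT}. Our theory handles a placement cheaply unless its words branch off from the last word one after another. In that case a derivation must guess one branching position exactly, and $k$ others approximately. These guesses cost a factor $w^q$ and a factor $w^k$, respectively.

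\subsection{The Theory}

Let $U=\{0,\dots,2k+1\}$ and $s=2|U|^q+2$. Identify the roles $1,\dots,s-2$ with the members of $U^q\times\{0,1\}$, in dictionary order. For a word $u$ over $U$ with $|u|\le q$, the \emph{block} of $u$ is the set of roles beginning with $u$. Its first and last roles are $u^-$ and $u^+$.

A \emph{mode} is a partial function $\lambda$ from $[s]$ onto a set $\{0,\dots,K\}$ of \emph{stages}. We use two kinds.
\begin{itemize}
\item For $i\in[s-2]$, the \emph{betweenness mode} of $i$ has $\lambda(i+1)=0$, $\lambda(i)=1$ and $\lambda(s)=2$.
\item For $|u|<q$, the \emph{block mode} of $u$ is defined as follows. Put $p_0=u^-$, $p'_0=u^-+1$ and $p_{k+1}=s-1$. For $j\in[k]$, let $p_j$ and $p'_j$ be the first and last roles of the block of $(u,2j)$. Set
\[
\lambda(p_j)=j\ \ (0\le j\le k+1),\quad
\lambda(p'_j)=j+1\ \ (0\le j\le k),\quad
\lambda(s)=k+2.
\]
\end{itemize}
In both cases $\lambda$ is undefined on the other roles.

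Take atoms $c_1,\dots,c_s$, and finitely many triples of atoms $a_n,b_n,d_n$. Use enough triples to give each mode $\lambda$ its own \emph{guard} $G_\lambda$, a set containing exactly one of $d_n,\neg d_n$ for each $n$. The facts of $D$ are all the literals $\neg c_i$ and $\neg a_n$. For each $n$ we have the rules
\[
\To_\OBL a_n\qquad \To_\OBL b_n\qquad
r_n\colon\OBL(a_n\wedge b_n)\To d_n\qquad r'_n\colon{}\To\neg d_n
\]
with $r_n>r'_n$. For each mode $\lambda$ and each role $i$ we have the rule
\[
G_\lambda\cup\{\neg c_j:\lambda(j)<\lambda(i)\}\To_\OBL c_i,
\]
where a comparison with an undefined value is false. The schema is $C=\{c_1^1,\dots,c_s^s\}$. Its derivability will follow from the upper bound below.

A derivation can prove $\OBL a_n$, $\OBL b_n$, their conjunction, and then $d_n$. Alternatively, it can prove $\neg a_n$ before $\OBL b_n$, refute the conjunction, and prove $\neg d_n$. Now $d_n$ requires that the conjunction be proved, and $\neg d_n$ that it be refuted. Neither conjunct can be refuted as an obligation, and the conditions on the order of the lines exclude each other. Hence each guard can be established, but no derivation of $D$ establishes two guards.

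\subsection{The Upper Bound}

A \emph{run} in mode $\lambda$ starts with all the addressees at stage $0$. Each move advances one addressee by one stage, up to $K$. The run \emph{serves} $\bx$ if, at some moment, $x_i$ is at stage $\lambda(i)$ for every $i$ in the domain of $\lambda$.

\begin{lemma}\label{lem:run}
For every run there is a derivation that accepts $C(\bx)$ whenever the run serves $\bx$.
\end{lemma}
\begin{proof}
For every addressee, first prove $G_\lambda$ and the obligations $\OBL c_i$ with $\lambda(i)$ zero or undefined. When $x$ moves to stage $j$, prove the facts $\neg c_i^x$ with $\lambda(i)=j-1$, and then the obligations $\OBL c_i^x$ with $\lambda(i)=j$. At a moment when $\bx$ is served, all the obligations of $C(\bx)$ have been proved, and none of their violations has. \qed
\end{proof}

\begin{proposition}\label{prop:upper}
For this theory and schema, $\deg_C(m)=O((\log m)^\rho)$.
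\end{proposition}
\begin{proof}
Let $w\ge2$ be the least integer with $m\le2^{w^{2q+k}}$. Put $h=w^q$ and $g=2^{w^{q+k}}$, and name the addressees by words in $[g]^h$. By Lemma~\ref{lem:run}, it suffices to serve all placements with $O(w^{q+k})$ runs. Given $\bx$, write $\delta_i=\delta(x_i,x_s)$ for $i<s$. A \emph{direction} is the natural order of $[g]$ or its reverse.

\smallskip\noindent
\emph{Case 1: $\delta_i\ge\delta_{i+1}$ for some $i\le s-2$.}
Use the betweenness mode of $i$. Given an order $\prec$, let the addressees take turns in that order, each making its two moves. This run serves $\bx$ if $x_s\prec x_i\prec x_{i+1}$.

The three words agree before position $e=\delta_{i+1}$, and $x_s,x_{i+1}$ differ at $e$. There is a family of $O(\log g)$ orders of $[g]$ that displays every ordered triple, since $N$ random orders fail with probability at most $g^3(5/6)^N$. If the three letters at $e$ are distinct, one of these orders, used at all positions, gives the required $\prec$. Otherwise $x_i$ agrees at $e$ with exactly one of the other two words, and differs from it later. Choose one direction for the positions up to $e$ so that $x_s\prec x_{i+1}$, and one for the later positions so that $x_i$ falls between them. There are at most $4h$ orders of this form. Thus $O(\log g+h)=O(w^{q+k})$ runs cover Case~1.

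\smallskip\noindent
\emph{Case 2: $\delta_1<\dots<\delta_{s-1}$.}
Call $\delta_{u^+}-\delta_{u^-}$ the \emph{width} of the block of $u$. Choose a longest $u$ with $|u|<q$ and width at most $w^{q-|u|}$; the empty word qualifies. Put $L=w^{q-|u|-1}$. For every $j\in U$, the block of $(u,j)$ has width at least $L$. This follows from the choice of $u$ if $|u|+1<q$, and from $L=1$ otherwise.

Use the block mode of $u$, and put
\[
\theta_0=\delta_{p'_0},\qquad
\theta_j=\theta_0+L\left\lfloor(\delta_{p'_j}-\theta_0)/L\right\rfloor\quad(j\in[k]).
\]
For $0\le j\le k$ we have
\begin{equation}\label{eq:thresholds}
\delta_{p_j}<\theta_j\le\delta_{p'_j}<\theta_j+L\le\delta_{p_{j+1}}.
\end{equation}
For $j\ge1$, the first inequality holds because the block of $(u,2j)$ has width at least $L$. The last inequality holds because the block of $(u,2j+1)$ lies between $p'_j$ and $p_{j+1}$.

Cut $[h]$ just before each $\theta_j$ and each $\theta_j+L$. By \eqref{eq:thresholds}, each of the $2k+3$ resulting ranges contains exactly one of the positions $\delta_{p_j}$, $\delta_{p'_j}$. We can therefore choose a direction for each range so that, in the resulting lexicographic order $\prec$, the word $x_s$ precedes every $x_{p_j}$ and every $x_{p'_j}$.

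Let the addressees take turns in the order $\prec$. In the turn of $y$, advance $y$ to stage $k+2$, and bring each $x\succ y$ to stage
\[
\bigl|\{j:\theta_j\le\delta(x,y)\}\bigr|.
\]
Nobody has to move backwards: words with a common prefix are consecutive, so $y'\prec y\prec x$ implies $\delta(x,y')\le\delta(x,y)$. By \eqref{eq:thresholds}, this run serves $\bx$ at the end of the turn of $x_s$.

The run is specified by $u$, the $2k+3$ directions, the position $\theta_0\in[h]$, and the $k$ integers $(\theta_j-\theta_0)/L$. These integers lie in $\{0,\dots,w\}$, since the block of $u$ has width at most $wL$. Hence $O(hw^k)=O(w^{q+k})$ runs cover Case~2. \qed
\end{proof}

\subsection{The Lower Bound}

Arbitrary derivations need not come from words. The next lemma extracts a long sequence of addressees on which each derivation nevertheless commits itself to a few thresholds.

\begin{lemma}\label{lem:sequence}
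Let $M,H\ge1$, and let $X$ be a finite set with $|X|\ge(4M)^M2^{(M+2)H}$. Consider at most $M$ families of closed intervals $I_f(x)$, $x\in X$. There are distinct $z_1,\dots,z_H\in X$ and thresholds $\theta_f\in[H+1]$ such that, for every $f$ and every $i\in[H]$:
\begin{enumerate}
\item if $i\ge\theta_f$, the intervals $I_f(z_j)$ with $j\ge i$ have a common point;
\item if $i<\theta_f$, the intervals $I_f(z_j)$ with $j>i$ lie all strictly to the left, or all strictly to the right, of $I_f(z_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We shrink $X$ in rounds $i=1,\dots,H$. In round $i$, as long as some unmarked family $f$ has a point in the intervals of at least $|X|/(4M)$ members of $X$, replace $X$ by those members, mark $f$, and put $\theta_f=i$.

When two intervals meet, one contains the left endpoint of the other. Each unmarked family thus has at most $2|X|^2/(4M)$ ordered pairs of members whose intervals meet. So there is a $z_i\in X$ that meets, in the unmarked families taken together, at most $|X|/2$ other members. Remove these members and $z_i$. At least $|X|/4$ members remain, provided that $|X|\ge4$. Classify them by the side of $I_f(z_i)$ on which they lie, for each unmarked $f$, and let the largest class be the new $X$.

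The markings together divide the size by at most $(4M)^M$, and each choice of a $z_i$ divides it by at most $2^{M+2}$. Hence $|X|\ge4$ before every choice. Put $\theta_f=H+1$ for the families never marked. Both properties hold by construction. \qed
\end{proof}

\begin{proposition}\label{prop:lower}
For this theory and schema, $\deg_C(m)=\Omega((\log m)^\rho)$.
\end{proposition}
\begin{proof}
Let $N$ derivations accept all the instances. Let $w$ be the least positive integer with $w^{q+k}>N$, and put
\[
W=(2k+2)w,\qquad H=2W^q+2,\qquad M=(k+1)N.
\]
We show that
\begin{equation}\label{eq:size}
m<|\Sigma|^N(4M)^M2^{(M+2)H}.
\end{equation}
This gives $\log m=O(N\log N+N^{1+q/(q+k)})=O(N^{1/\rho})$, as required.

Suppose that \eqref{eq:size} fails. Choose a set $X$ of at least $m/|\Sigma|^N$ addressees who, within each derivation, follow the same $\sigma\in\Sigma$. Ignore the derivations whose $\sigma$ does not prove every $\OBL c_i$, since they accept no instance within $X$. In each remaining derivation, $\sigma$ establishes exactly one guard. This determines a mode $\lambda$, with last stage $K$.

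For $j\in[K]$ and $x\in X$, let $t_j(x)$ be the position of the first line $+\partial_\OBL c_i^x$ with $\lambda(i)\ge j$. Then $t_1(x)\le\dots\le t_K(x)$. If the derivation accepts an instance $C(\bx)$ within $X$, then
\begin{equation}\label{eq:basic}
t_j(x_i)<t_{j'}(x_{i'})\qquad\text{whenever }i\ne i',\ j\le\lambda(i),\ \lambda(i')<j'.
\end{equation}
Indeed, $t_j(x_i)\le o(c_i^{x_i})<v(c_{i'}^{x_{i'}})<t_{j'}(x_{i'})$. The last inequality holds because $\neg c_{i'}$ is a premise of every rule of mode $\lambda$ for a role of stage at least $j'$.

Apply Lemma~\ref{lem:sequence} to the families $I_j(x)=[t_j(x),t_{j+1}(x)]$, $1\le j<K$, of all the remaining derivations. We consider only the placements $x_i=z_{\pi(i)}$ with $\pi\colon[s]\to[H]$ strictly increasing.

\smallskip\noindent
\emph{Betweenness modes accept none of these instances.}
Suppose that a derivation in the betweenness mode of $i$ accepts one. By \eqref{eq:basic},
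\[
t_2(x_s)<t_1(x_{i+1}),\qquad t_1(x_s)<t_2(x_i),\qquad t_1(x_i)<t_1(x_{i+1}).
\]
The first inequality makes $I_1(x_s)$ and $I_1(x_{i+1})$ disjoint. This excludes the first alternative of the lemma at $\pi(i)$. By the other two, $I_1(x_s)$ is not to the right of $I_1(x_i)$, and $I_1(x_{i+1})$ is not to its left. This excludes the second alternative.

\smallskip\noindent
\emph{Block modes need well-placed thresholds.}
Suppose that a derivation in the block mode of $u$ accepts the instance. For $0\le j\le k$, write $\theta_j$ for the threshold of its family $I_{j+1}$. By \eqref{eq:basic}, $t_{j+2}(x_s)<t_{j+1}(x_{p_j})$, so the intervals of $x_{p_j}$ and $x_s$ in this family are disjoint. The roles $p'_j<p_{j+1}$ both have stage $j+1$, so \eqref{eq:basic}, applied in both directions, shows that their intervals meet. The lemma now gives
\begin{equation}\label{eq:hit}
\pi(p_j)<\theta_j\le\pi(p'_j)\qquad(0\le j\le k).
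\end{equation}

\smallskip\noindent
\emph{A random placement.}
For every non-empty word $u'$ over $U$ of length at most $q$, choose $R_{u'}$ independently and uniformly from $\{0,\dots,w-1\}$. For $\alpha\in U^q$, let $\nu(\alpha)$ be the number whose $q$ digits in base $W$, from the most significant, are
\[
\alpha_iw+R_{\alpha_1\dots\alpha_i}\qquad(i=1,\dots,q).
\]
Put $\pi(\alpha,0)=2\nu(\alpha)+1$, $\pi(\alpha,1)=2\nu(\alpha)+2$, $\pi(s-1)=H-1$ and $\pi(s)=H$. If two words first differ at position $i$, then their numbers first differ at digit $i$, in the same direction. So $\pi$ is strictly increasing.

Fix a derivation in the block mode of $u$. Its thresholds do not depend on the random choices. For $j=0$, condition \eqref{eq:hit} says that $\theta_0=2\nu(u0\dots0)+2$. This prescribes the $q$ variables indexed by the non-empty prefixes of $u0\dots0$.

For $j\in[k]$, condition \eqref{eq:hit} puts $\lfloor(\theta_j-1)/2\rfloor$ between the least and the greatest $\nu(\alpha)$ with $\alpha$ extending $(u,2j)$. All the integers in that range share their first $|u|+1$ digits, the last of which is $2jw+R_{(u,2j)}$. This prescribes $R_{(u,2j)}$.

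These $q+k$ variables are distinct, so the derivation accepts the random instance with probability at most $w^{-(q+k)}$. Since $N<w^{q+k}$, some instance is accepted by no derivation. This contradiction proves \eqref{eq:size}. \qed
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} complete the proof of Theorem~\ref{thm:rational}.

\section{Summary and Discussion}

We have measured the non-determinism that arises when aggregation depends on the order of a proof. For a fixed schema over independent copies of a finite theory, logarithmically many derivations always suffice. The degree is bounded exactly when phased derivations can accommodate every linear order of the roles. It is $O(\log\log m)$ exactly when they can accommodate every tree. Otherwise it is $\Omega(\sqrt{\log m})$. A positive rational $\rho$ is the exponent of a degree $\Theta((\log m)^\rho)$ if and only if $1/2\le\rho\le1$.

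We have not classified all the rates between $\sqrt{\log m}$ and $\log m$, and we do not claim that each of them is a power of $\log m$. Theorem~\ref{thm:rational} concerns a single schema, and we do not know which exponents occur for the count in Corollary~\ref{cor:all}. Finally, our construction selects its modes through conjunctive obligations in the bodies of rules. It remains open whether exponents strictly between $0$ and $1$ occur without such premises.

\end{document}
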